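# Optimal Recovery of Preference Distributions From Distance Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recovery of a distribution of user preferences on $\{1,\dots,m\}$ when each user reports only their distance to one item from a known set $\mathcal S$ of at least two items. Let $\mathbf M$ be the measurement matrix of $\mathcal S$. In the noiseless setting, we show that order $(\|\mathbf M^\dagger\|_F^2+\|\mathbf M^\dagger\|_2^2\log(1/\delta))/\varepsilon^2$ users per item suffice for total variation error $\varepsilon$ with probability $1-\delta$. At fixed confidence, this improves the error bound of Tatli, Nowak and Vinayak by a factor of order at least $m|\mathcal S|$. We prove a matching lower bound for every $\mathcal S$ when $\delta\le1/5$ and $\varepsilon$ is below a constant multiple of $1/\sqrt{\log m}$. For arithmetic progressions, including all pairs of items, it extends to all $\varepsilon$ below a constant. We evaluate the rate in terms of the item locations, bound the benefit of adaptive queries, and treat known invertible noise.

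**Index Terms**—Preference learning, distribution learning, minimax rates

## I. INTRODUCTION

We consider *learning a preference distribution with one distance query per user*, a problem posed by Tatli, Nowak and Vinayak [1]. Ideal points are drawn from an unknown distribution $\mathbf p^*$ on $[m]=\{1,\dots,m\}$, and each user reports their distance to one item of a set $\mathcal S\subseteq[m]$. It is shown in [1] that any two items identify $\mathbf p^*$. Theorem 2 of [1] further shows that, with $n_q$ users per item, constrained least squares has total variation error at most

$$\frac{\sqrt{mK}\,\mathrm{cond}(\mathbf M,1)}{2}\max\left\{\sqrt{\frac{20r_{\max}}{n_q}},\sqrt{\frac{25\log(3|\mathcal S|/\delta)}{n_q}}\right\}\tag{1}$$

with probability at least $1-\delta$. Here $\mathbf M$ is the $K\times m$ measurement matrix, and $r_{\max}\ge m/2$ is the largest number of possible answers to a query. No lower bound accompanies (1). This leaves a basic question open: *how many users are needed, and how does that number depend on the locations of the items?*

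**Our contributions.** We replace (1) by a bound that is smaller by a factor of order at least $m|\mathcal S|$ at fixed confidence, using a new estimator (Theorem 2). We prove that the resulting sample complexity is optimal up to absolute constants for every item set, provided $\delta\le1/5$ and $\varepsilon\le c_0/\sqrt{\log m}$ (Theorem 3 and Corollary 1). In that range, adaptive queries gain at most a constant factor over the best fixed allocation. We express the rate through a random walk generated by the items (Theorem 1) and extend the guarantee to known invertible noise (Corollary 2).

Corollary 3 gives explicit rates. For instance, suppose the items must lie in a central window of length $\sqrt m$. At fixed $\delta\le 1/5$ and in the above range of $\varepsilon$, the best sets of two, three and four items need order $m^{3/2}/\varepsilon^2$, $m\log m/\varepsilon^2$ and $m/\varepsilon^2$ users, respectively.

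**Related works.** The closest work is [1], whose model we adopt. Tatli, Chen and Vinayak [2] study the analogous problem for pairwise comparisons. Distance answers are also an instance of the coarse labels of Fotakis et al. [3]. They show that $\tilde O(m/(\alpha_0\varepsilon)^2)$ samples suffice when coarsening multiplies total variation distances by no less than $\alpha_0$. For $k$ consecutive central items, their bound is at least of order $m^3/(k\varepsilon)^2$, whereas we obtain $(m+m^2/k^2)/\varepsilon^2$ (Remark 2). Laplacian spectra and effective resistances govern score estimation from pairwise comparisons [4], [5], and our matrix $\mathbf J$ plays a similar role here. Our proofs use inequalities of Esseen [6] and Klein and Rio [7], standard testing reductions [8], the optimality condition for experimental designs [9], IMS localization [10], and the level-set argument of Halász [11].

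Section II treats exact answers and Section III treats noisy answers. Section IV gives explicit rates, Section V contains the proofs, and Section VI lists open questions.

## II. NOISELESS CASE

### A. Problem Setup

Let $m\ge2$ and $k:=|\mathcal S|\ge2$. The ideal points $u_1,\dots,u_n$ are i.i.d. from $\mathbf p^*$. User $t$ is shown an item $s_t\in\mathcal S$ and answers $d_t=|u_t-s_t|$. The answer to item $s$ has distribution $\mathbf M^s\mathbf p^*$, where
$$(\mathbf M^s\mathbf p)_d=\sum_{x:|x-s|=d}p_x,$$
and $\mathbf M$ is obtained by stacking the blocks $\mathbf M^s$.

A *design* is a distribution $w$ on $\mathcal S$ with at least two positive entries. The queries *follow* $w$ if the $s_t$ are independent of each other and of the users, and $\frac1n\sum_t\Pr(s_t=s)=w_s$. This covers i.i.d. items, as well as the assignment of exactly $n_q$ users to each item. An *adaptive* rule may choose $s_t$ using all earlier items and answers.

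For a given query rule, $R(n,\delta)$ is the infimum of those $\varepsilon$ for which some estimator satisfies $\Pr(TV(\mathbf p^*,\hat{\mathbf p})>\varepsilon)\le\delta$ for every $\mathbf p^*$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

Extend $w$ by zero outside $\mathcal S$, and define the $m\times m$ matrix $\mathbf J=\mathbf J(w)$ and two parameters by

$$J_{xy}=\mathbb 1\{x=y\}+w_{(x+y)/2},\qquad V=\operatorname{tr}\mathbf J^{-1},\qquad \Lambda=\|\mathbf J^{-1}\|_2.\tag{2}$$

For the uniform design, we will see that

$$V\asymp k\|\mathbf M^\dagger\|_F^2,\qquad \Lambda\asymp k\|\mathbf M^\dagger\|_2^2.\tag{3}$$

### B. Quantitative Identifiability

Let $s_0\in\mathcal S$ be a median of $w$, so that $w(s\le s_0)\ge\frac12$ and $w(s\ge s_0)\ge\frac12$. Put $L=\min\{s_0,m+1-s_0\}$. For $L\ge2$ let
$$\kappa=\sum_sw_s\min\{1,(s-s_0)^2/L^2\},$$
and for $L=1$ let $\kappa=1$. Define

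$$\psi(\theta)=1-\Big|\sum_sw_se^{is\theta}\Big|^2,\qquad G=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{\kappa+\psi(\theta)}.\tag{4}$$

Up to a constant factor, $G$ counts the visits to the origin of a random walk that is stopped with probability $\kappa/(1+\kappa)$ at each step. The steps are differences of two independent items.

**Theorem 1** (Conditioning). *For every design, $\mathbf J$ is positive definite, and*
$$V\asymp m+LG,\qquad\Lambda\asymp1/\kappa.$$

### C. Recovery Guarantees

Reflect the domain if necessary so that $L=s_0$, and then translate it so that $s_0=0$. The domain becomes $\Omega=\{1-L,\dots,m-L\}$. Let $W=\{x\in\mathbb Z:|x|<L\}$ if $L\ge2$, and $W=\emptyset$ if $L=1$. Let $O=\Omega\setminus W$.

We write $e_x$ for the unit mass at $x$, $*$ for convolution on $\mathbb Z$, and $\check f(x)=f(-x)$. Put $\mu=\sum_sw_se_{2s}$, $\nu=\mu*\check\mu$ and $\lambda=\beta\kappa$, where $\beta\in(0,1]$ is an absolute constant fixed in Lemma 1. Define

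$$\Gamma=\sum_{j\ge0}(1+\lambda)^{-j-1}\nu^{*j},\qquad g=\lambda\Gamma,\qquad \varphi_s=(e_0-e_{-2s}*\mu)*\Gamma.$$

An answer $d$ to item $s$ is converted into the vector $Z(s,d)=\mathbb 1_WX(s,d)+Y(s,d)$, where

$$X(s,d)=\varphi_s*(e_{s+d}+e_{s-d}),\qquad Y(s,d)=\frac{\mathbb 1\{s\le0,\ s+d\in O\}}{w(s\le0)}\,e_{s+d}.\tag{5}$$

The vector $X$ cancels the mirror image $2s-u$ of the ideal point on average over $s$. The vector $Y$ records ideal points that have no mirror image in the domain.

Let $\bar Z=\frac1n\sum_tZ(s_t,d_t)$ and $\mathbf A\mathbf p=\mathbf p-\mathbb 1_W(g*\mathbf p)$. Our estimator $\mathbf p_{\rm sol}$ is any solution of the linear program

$$\underset{\mathbf p\in\mathbb R^\Omega}{\text{minimize}}\ \ \|\mathbf A\mathbf p-\bar Z\|_1\qquad\text{subject to}\quad \mathbf 1^T\mathbf p=1,\quad\mathbf p\ge0.\tag{6}$$

**Theorem 2** (Recovery guarantee). *Suppose the queries follow $w$. For every $\mathbf p^*$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

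$$TV(\mathbf p^*,\mathbf p_{\rm sol})\lesssim\sqrt{\frac{V+\Lambda\log(1/\delta)}{n}}.\tag{7}$$

*In particular, with $n_q$ users per item,*

$$TV(\mathbf p^*,\mathbf p_{\rm sol})\lesssim\frac{\|\mathbf M^\dagger\|_F+\|\mathbf M^\dagger\|_2\sqrt{\log(1/\delta)}}{\sqrt{n_q}}.\tag{8}$$

**Remark 1.** We have $\mathrm{cond}(\mathbf M,1)=k\|\mathbf M^\dagger\|_1$ and $\|\mathbf M^\dagger\|_F\le\sqrt K\|\mathbf M^\dagger\|_1$. So (1) is at least of order
$$k\sqrt m\,\|\mathbf M^\dagger\|_F\sqrt{(m+\log(1/\delta))/n_q}.$$
For every item set, it therefore exceeds (8) by a factor $\gtrsim km$ at fixed $\delta$, and by a factor $\gtrsim k\sqrt m$ at every $\delta$.

### D. Lower Bounds

Let $\gamma$ be the greatest common divisor of the differences of items in $\mathcal S$.

**Theorem 3** (Lower bound). *Let $0<\delta\le1/5$. If the queries follow $w$, then for every $n$,*

$$R(n,\delta)\gtrsim\min\left\{\frac1{\sqrt{\log m}},\sqrt{\frac Vn}\right\}+\min\left\{1,\sqrt{\frac{m+\Lambda\min\{\gamma,L\}+\Lambda\log(1/\delta)}n}\right\}.\tag{9}$$

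*Moreover, every $\mathcal S$ has a design $w^\circ$ and a median of it such that (9), with the parameters of $w^\circ$, holds for every adaptive rule using items of $\mathcal S$.*

Combining Theorems 2 and 3 gives the following.

**Corollary 1** (Sample complexity). *There is an absolute $c_0>0$ such that, for $\delta\le1/5$ and $\varepsilon\le c_0/\sqrt{\log m}$, the number of users necessary and sufficient for error $\varepsilon$ with probability $1-\delta$ under a design $w$ is*

$$n\asymp\frac{V+\Lambda\log(1/\delta)}{\varepsilon^2}.\tag{10}$$

*In this range, no adaptive rule improves on $w^\circ$ by more than a constant factor. For $\delta\le1/5$ and arbitrary $n$, the minimum of $1$ and the bound (7) is within a factor $O(\sqrt{\log m})$ of $R(n,\delta)$.*

## III. NOISY CASE

As in [1], each answer to item $s$ now passes independently through a known noise channel. The channel is a square column-stochastic matrix $\mathbf T_s$ indexed by the feasible distances. Assume that every $\mathbf T_s$ is invertible, and put $\tau=\max_s\|\mathbf T_s^{-1}\|_1$. This is the quantity $\mathrm{cond}(\tilde{\mathbf T}^\varepsilon,1)$ of [1]. In (6), we replace the vector for a reported answer $d'$ by

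$$\tilde Z(s,d')=\sum_d(\mathbf T_s^{-1})_{dd'}\,Z(s,d).$$

**Corollary 2** (Noisy case). *Suppose the queries follow $w$.*

*(a) With probability at least $1-\delta$,*
$$TV(\mathbf p^*,\mathbf p_{\rm sol})\lesssim\tau\sqrt{V\log(2/\delta)/n}.$$

*(b) For $\delta\le1/5$, the lower bound (9) holds under every noise channel.*

*(c) Suppose $L\ge m/4$ and $\delta\le1/5$. Suppose also that each answer is kept with probability $\rho\in(0,1/2]$ and is otherwise replaced by a uniform feasible distance. Then*
$$R(n,\delta)\gtrsim\min\{(\log m)^{-1/2},\ \tau\sqrt{V/n}\}.$$

Corollary 2 of [1] is the bound (1) multiplied by $\tau$, so part (a) improves it by the factors in Remark 1. Part (c) shows that the factor $\tau$ cannot be removed in general. For bounded $\tau$, fixed $\delta\le1/5$ and the accuracy range of Corollary 1, the sample complexity is of order $V/\varepsilon^2$. This includes the discrete noise simulated in [1], for which $\tau\le3$.

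## IV. EXPLICIT RATES

Let $\Delta=\max\mathcal S-\min\mathcal S$.

**Corollary 3.** *Let $w$ be uniform on $\mathcal S$.*

*(a) For every $\mathcal S$,*
$$m+\frac{\gamma L^2}{\Delta^2}\lesssim V\lesssim m+\frac{L^2}{\gamma k^2},\qquad 1+\frac{L^2}{\Delta^2}\lesssim\Lambda\lesssim1+\frac{L^2}{\gamma^2k^2}.$$

*(b) If $\mathcal S$ is an arithmetic progression, then for all $n$ and $\delta\le1/5$,*
$$R(n,\delta)\asymp\min\left\{1,\sqrt{\frac{m+\gamma L^2/\Delta^2+(1+L^2/\Delta^2)\log(1/\delta)}{n}}\right\}.$$

*(c) If $k=3$, then*
$$V\asymp m+\frac{\gamma L^2}{\Delta^2}+L\log\big(2+\min\{\Delta/\gamma,\,L/\Delta\}\big).$$

*(d) If $\mathcal S$ is a translate of $\{0,1,b,b^2\}$ with $b\ge2$, then $V\asymp m+L^2/b^4$.*

By (a), order
$$\frac{m+(m/k)^2\log(1/\delta)}{\varepsilon^2}$$
users suffice for *any* $k$ items and $\delta\le1/5$. By (b), this is optimal for $k$ consecutive central items and all $\varepsilon$ below an absolute constant. At fixed confidence, any $\sqrt m$ items thus give the same order of sample complexity as observing the ideal points directly.

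**Example 1.** Confine the items to a central window of length $\sqrt m$, with $m$ large. Then $L\asymp m$ and $\Delta\le\sqrt m$.

- For two items, $V\asymp m^2/\Delta$, so the best value is of order $m^{3/2}$.
- For three items, put $q=\Delta/\gamma$. Then $V\gtrsim m^{3/2}/q+m\log q\gtrsim m\log m$. A translate of $\{0,1,\lfloor\sqrt m\rfloor\}$ attains this order.
- For four items, part (d) with $b=\lfloor m^{1/4}\rfloor$ gives $V\asymp m$.

Nonuniform designs do not improve these orders, because $\mathbf J(w)\preceq k\,\mathbf J(\text{uniform})$.

## V. PROOFS

### A. Preliminaries

We use the coordinates of Section II-C and extend functions on $\Omega$ by zero. We write $\|\cdot\|$ for the $\ell_2$ norm and put $\kappa_s=\min\{1,s^2/L^2\}$. On $\ell_2(\mathbb Z)$, define

$$(Hf)(y)=\sum_sw_sf(2s-y),\qquad\mathcal E_s(f)=\frac12\sum_{y}\big(f(y)+f(2s-y)\big)^2,\qquad\mathcal E_w=\sum_sw_s\mathcal E_s.$$

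The operator $H$ is a self-adjoint contraction, and $H^2f=\nu*f$. Also $\mathcal E_s(f)\le2\|f\|^2$ and $\mathcal E_w(f)=\langle f,(I+H)f\rangle$.

For $f$ supported on $\Omega$, we have $\mathcal E_w(f)=f^T\mathbf Jf$ and

$$\|\mathbf M^sf\|^2\le\mathcal E_s(f)\le2\|\mathbf M^sf\|^2.\tag{11}$$

Indeed, $\mathcal E_s(f)=\|\mathbf M^sf\|^2+f(s)^2$. Summing (11) over $s$ gives (3).

If $s\le0$ and $x\in O$, then $x$ is the only point of $\Omega$ at distance $x-s$ from $s$. Since $w(s\le0)\ge1/2$, it follows from (11) that

$$\|f\mathbb 1_O\|^2\le2\mathcal E_w(f).\tag{12}$$

The Fourier transforms of $\nu$ and $\Gamma$ are $1-\psi(2\theta)$ and $1/(\lambda+\psi(2\theta))$. Hence $g$ is a symmetric probability distribution, and
$$(e_0-\nu)*\Gamma=e_0-g,\qquad\Gamma(0)\le G/\beta.$$

**Lemma 1.** *There is an absolute $\beta\in(0,1]$ such that the following hold whenever $L\ge2$.*

*(a) $g(y+W)\le1/2$ for every $y\in\mathbb Z$.*

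*(b) $\sum_sw_s\langle\zeta,(e_{2s}-\mu)*\Gamma\rangle^2\lesssim1/\kappa$ for every $\zeta:\mathbb Z\to[-1,1]$.*

*Proof.* We will use, for $0<\lambda\le1$,
$$\sum_{j\ge1}(1+\lambda)^{-j}j^{-1/2}\le\int_0^\infty e^{-\lambda z/2}z^{-1/2}dz\lesssim\lambda^{-1/2}.$$

(a) Esseen's inequality [6] states that, for i.i.d. real variables $B_1,B_2,\dots$ and any interval $I$ of length $\ell$,
$$\Pr(B_1+\dots+B_j\in I)\lesssim\big(j\,\mathbb E\min\{1,(B_1-B_2)^2/\ell^2\}\big)^{-1/2}.$$
Apply it with $B_i\sim\mu$ and $\ell=2L$. Since $0$ is a median, an independent item $s'$ satisfies $|s-s'|\ge|s|$ with probability at least $1/2$, for each $s$. The expectation above is therefore at least $\kappa/2$.

Further convolution cannot increase the largest mass of an interval of given length. So $\nu^{*j}(y+W)\lesssim(j\kappa)^{-1/2}$ for $j\ge1$, and
$$g(y+W)\lesssim\lambda+\sqrt{\lambda/\kappa}\lesssim\sqrt\beta.$$
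Choose $\beta$ small enough.

(b) Fix $j\ge0$. Let $B_0,\dots,B_j$ be i.i.d. from $\mu$, and put $\Phi=(\zeta*\mu^{*j})(B_0+\dots+B_j)$. Then $|\Phi|\le1$ and
$$\langle\zeta,(e_{2s}-\mu)*\nu^{*j}\rangle=\mathbb E[\Phi\mid B_0=2s]-\mathbb E\Phi.$$
The $j+1$ variables $\mathbb E[\Phi\mid B_i]-\mathbb E\Phi$ are identically distributed. They are the projections of $\Phi$ onto mutually orthogonal subspaces, so by Bessel's inequality each has second moment at most $1/(j+1)$. Now sum over $j$ with weights $(1+\lambda)^{-j-1}$ and apply Minkowski's inequality. $\square$

### B. Proof of Theorem 1

If $L=1$, then (12) gives $\frac12I\preceq\mathbf J\preceq2I$, while $\kappa=1$ and $G\asymp1$. This proves the theorem in that case. Assume now that $L\ge2$.

**Step I: Upper bounds.** Let $f$ be supported on $W$, and put $\mathcal D(f)=\langle f,f-\nu*f\rangle$. Since $1-z^2\le2(1+z)$ for real $z$, we have $\mathcal D(f)\le2\mathcal E_w(f)$.

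By Lemma 1(a), the symmetric nonnegative matrix $(g(x-y))_{x,y\in W}$ has row sums at most $1/2$. Moreover $1-\hat g\le(1-\hat\nu)/\lambda$. Hence
$$\tfrac12\|f\|^2\le\langle f,f-g*f\rangle\le\mathcal D(f)/\lambda\lesssim\mathcal E_w(f)/\kappa.$$
Cauchy–Schwarz in the Fourier domain then gives, for every $x$,
$$f(x)^2\le\Gamma(0)\big(\lambda\|f\|^2+\mathcal D(f)\big)\lesssim G\,\mathcal E_w(f).$$

For general $f$ on $\Omega$, (12) implies
$$\mathcal E_w(f\mathbb 1_W)\le2\mathcal E_w(f)+4\|f\mathbb 1_O\|^2\le10\,\mathcal E_w(f).$$
Thus $\|f\|^2\lesssim\mathcal E_w(f)/\kappa$. So $\mathbf J$ is positive definite and $\Lambda\lesssim1/\kappa$.

Since $(\mathbf J^{-1})_{xx}=\max_ff(x)^2/\mathcal E_w(f)$, the diagonal entries of $\mathbf J^{-1}$ are $\lesssim G$ on $W$ and at most $2$ on $O$. Therefore $V\lesssim m+LG$.

**Step II: Lower bound on $\Lambda$.** Let $\mathbf J_W$ be the principal submatrix indexed by $W$, and put $\Sigma=\mathbf J_W^{-1}$. By the variational formulas, $\Sigma_{xx}\le(\mathbf J^{-1})_{xx}$ and $\|\Sigma\|_2\le\Lambda$.

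The function $f_0(x)=\sin(\pi x/L)\mathbb 1_W(x)$ is odd and $(\pi/L)$-Lipschitz. It satisfies

$$\|f_0\|_1\ge\|f_0\|^2=L,\qquad\mathcal E_s(f_0)=\tfrac12\sum_y\big(f_0(y)-f_0(y-2s)\big)^2\lesssim L\kappa_s.\tag{13}$$

Hence $\Lambda\ge\|\Sigma\|_2\gtrsim1/\kappa$.

**Step III: Lower bound on $V$.** Let $\chi(y)=\max\{0,1-|y|/L\}$. This function is even and supported on $W$, and $|\chi(y)-\chi(2s-y)|\le2\sqrt{\kappa_s}$.

For $x\in W$, put $F_x=(1+\kappa+H)^{-1}e_x$. With $y'=2s-y$,
$$\chi(y)F_x(y)+\chi(y')F_x(y')=\chi(y)\big(F_x(y)+F_x(y')\big)+\big(\chi(y')-\chi(y)\big)F_x(y').$$
Squaring, summing and averaging gives
$$\mathcal E_w(\chi F_x)\le2\mathcal E_w(F_x)+4\kappa\|F_x\|^2\le4F_x(x).$$
Using $\chi F_x$ in the variational formula yields $\Sigma_{xx}\ge\chi(x)^2F_x(x)/4$.

The inverse of $(1+\kappa)^2-H^2$ is convolution with $\Gamma'=\sum_{j\ge0}(1+\kappa)^{-2j-2}\nu^{*j}$. This kernel is nonnegative, with $\|\Gamma'\|_1\le1/(2\kappa)$ and $\Gamma'(0)\ge G/3$. Multiplying that inverse by $1+\kappa-H$ gives
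$$F_x(x)=(1+\kappa)\Gamma'(0)-\sum_sw_s\Gamma'(2s-2x).$$
Since $\sum_x\chi(x)^2\ge2L/3$, we obtain
$$4\operatorname{tr}\Sigma\ge\tfrac29LG-\tfrac1{2\kappa}.$$
Step II also gives $\operatorname{tr}\Sigma\gtrsim1/\kappa$. Combining these two bounds, and recalling Step I,

$$\operatorname{tr}\Sigma\gtrsim LG,\qquad\max_x\Sigma_{xx}\lesssim G.\tag{14}$$

Finally, $V\ge\operatorname{tr}\Sigma$, and $V\ge m/2$ because $\mathbf J\preceq2I$. $\square$

### C. Proof of Theorem 2

When $L=1$, all terms involving $X$ and $g$ below are absent.

**Step I: Mean.** If $d=|u-s|$, then $e_{s+d}+e_{s-d}=e_u+e_{2s-u}$. Therefore

$$X(s,d)=e_u*(e_0-g)-e_u*\mu*(e_{-2s}-\check\mu)*\Gamma+e_{-u}*(e_{2s}-\mu)*\Gamma.\tag{15}$$

The last two terms average to zero over $s\sim w$. By the observation preceding (12), $Y$ averages to $\mathbb 1_Oe_u$. Thus $\mathbb E\bar Z=\mathbf A\mathbf p^*$.

Lemma 1(a) gives $\|\mathbf Af\|_1\ge\frac12\|f\|_1$. Put $F=n\|\bar Z-\mathbb E\bar Z\|_1$. Since $\mathbf p^*$ is feasible in (6),
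$$TV(\mathbf p^*,\mathbf p_{\rm sol})\le\|\mathbf A(\mathbf p_{\rm sol}-\mathbf p^*)\|_1\le2F/n.$$

**Step II: Expected error.** We have
$$|\hat\varphi_s(\theta)|=|e^{2is\theta}-\hat\mu(\theta)|\,\hat\Gamma(\theta),\qquad\sum_sw_s|e^{2is\theta}-\hat\mu(\theta)|^2=\psi(2\theta).$$
Parseval's identity gives

$$\sum_sw_s\|\varphi_s\|^2=\frac1{2\pi}\int_0^{2\pi}\frac{\psi(\theta)\,d\theta}{(\lambda+\psi(\theta))^2}\le\frac G\beta.\tag{16}$$

Also $\|X(s,d)\|\le2\|\varphi_s\|$ and $\|Y\|_1\le2$. Apply Cauchy–Schwarz separately on $W$ and on $O$, and use independence across users. This gives
$$\mathbb EF\lesssim\sqrt{nLG}+\sqrt{nm}\lesssim\sqrt{nV}.$$

**Step III: Concentration.** We use Theorem 1.1(c) of [7]. Suppose $F$ is the maximum of finitely many sums $\sum_t\xi_{t,i}$. Suppose the vectors $(\xi_{t,i})_i$ are independent over $t$, their entries are centered and bounded by $b$ in absolute value, and each sum has variance at most $v$. Then
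$$\Pr(F\ge\mathbb EF+z)\le\exp\left(-\frac{z^2}{2v+4b\,\mathbb EF+3bz}\right).$$
Consequently, with probability at least $1-\delta$,

$$F\lesssim\mathbb EF+\sqrt{v\log(1/\delta)}+b\log(1/\delta).\tag{17}$$

In our case, with $Z_t=Z(s_t,d_t)$,
$$F=\max_{\zeta\in\{\pm1\}^\Omega}\sum_t\langle\zeta,Z_t-\mathbb EZ_t\rangle.$$
Since $\|\varphi_s\|_1\le2/\lambda$, we can take $b\lesssim1/\kappa$.

To bound $v$, fix $u$ and pair (15) with $\zeta\mathbb 1_W$. The first term is at most $2$ in absolute value. Each of the other two equals $\langle\zeta',(e_{2s}-\mu)*\Gamma\rangle$ for some $\zeta':\mathbb Z\to[-1,1]$ that does not depend on $s$. For the middle term, this uses a reflection and the symmetry of $\Gamma$. Lemma 1(b) therefore gives $v\lesssim n/\kappa$.

By Theorem 1, $1/\kappa\asymp\Lambda$. If $\Lambda\log(1/\delta)\le n$, then (17) yields (7). Otherwise (7) follows from $TV\le1$. The bound (8) follows from (3). $\square$

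### D. Proof of Theorem 3

**Step I: Allocations.** Let $n_s$ be the number of queries to item $s$. Call $w'=(\mathbb En_s/n)_s$ an *allocation*, where the expectation may be taken under any prior on $\mathbf p^*$. When $L\ge2$, we need only the following two properties of allocations:

$$\sum_sw'_s\kappa_s\le4\kappa,\qquad\operatorname{tr}\big(\Sigma\,\mathbf J_W(w')\,\Sigma\big)\le4\operatorname{tr}\Sigma.\tag{18}$$

They are immediate if the queries follow $w$, since then $w'=w$.

For adaptive rules, let $a=\min\mathcal S$ and $a'=\max\mathcal S$ in the original coordinates. By reflection, assume $a\le m+1-a'$. Consider the designs with $w_a\ge1/2$ and $w_{a'}\ge1/4$. All of them have the median $s_0=a$, and hence the same $L=a$ and the same window $W$.

If $L=1$, let $w^\circ$ be any of these designs. Otherwise, let $w^\circ$ minimize $\operatorname{tr}\mathbf J_W(w)^{-1}$ over this compact convex class. The first inequality in (18) holds because $a'$ is the item farthest from the median and has weight at least $1/4$.

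For the second, put $w''=\frac12e_a+\frac14e_{a'}+\frac14w'$, which belongs to the class. The derivative of the objective at $w^\circ$ in the direction of $w''$ is nonnegative, so
$$\operatorname{tr}(\Sigma\mathbf J_W(w'')\Sigma)\le\operatorname{tr}\Sigma.$$
Since $\mathbf J_W(w'')\succeq\frac14\mathbf J_W(w')$, (18) follows. From now on, we treat both kinds of query rule together.

Let $Q_{\mathbf p}$ be the law of all items and answers under $\mathbf p$. Suppose $\mathbf p,\mathbf p'$ are supported on a set $U$ of size $N$, with $\mathbf p'\ge1/(2N)$ on $U$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and (11) give

$$\mathrm{KL}(Q_{\mathbf p}\|Q_{\mathbf p'})\le2N\sum_s\mathbb E_{\mathbf p}[n_s]\,\mathcal E_s(\mathbf p-\mathbf p').\tag{19}$$

We also use the following elementary fact.

$(\star)$ A $[0,1]$-valued random variable with mean at least $2/5$ is at least $1/10$ with probability at least $1/3$.

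**Step II: The second term of (9).** Suppose $f_1,\dots,f_r:U\to[-1,1]$ each sum to zero and have disjoint supports. Suppose also that $\|f_i\|_1\gtrsim N/r$ and $\mathcal E_{w'}(f_i)\lesssim\eta N/r$ for every allocation $w'$. We claim that

$$R\gtrsim\min\Big\{1,\sqrt{\tfrac r{\eta n}}\Big\},\qquad\text{and, if }r=1,\qquad R\gtrsim\min\Big\{1,\sqrt{\tfrac{\log(1/\delta)}{\eta n}}\Big\}.\tag{20}$$

For $\xi\in\{\pm1\}^r$ and $\alpha\le1/2$, let $\mathbf p_\xi=(\mathbb 1_U+\alpha\sum_i\xi_if_i)/N$. By (19), changing one sign costs $\mathrm{KL}\lesssim\alpha^2\eta n/r$. Take $\alpha$ to be a small constant times $\min\{1,\sqrt{r/(\eta n)}\}$. By Pinsker's inequality, neighboring laws $Q_{\mathbf p_\xi}$ are then within total variation $1/5$.

Draw $\xi$ uniformly, and guess $\xi_i$ by the sign that fits $\hat{\mathbf p}$ best in $\ell_1$ on the support of $f_i$. Each guess is wrong with probability at least $2/5$. A wrong guess contributes at least $\alpha\|f_i\|_1/N\gtrsim\alpha/r$ to the $\ell_1$ error. By $(\star)$, the error is $\gtrsim\alpha$ with probability at least $1/3>\delta$. This proves the first claim.

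For $r=1$, the Bretagnolle–Huber inequality [8] states that every test errs with probability at least $\frac14e^{-\mathrm{KL}}$ under one of the two hypotheses. For $\delta\le1/5$ we have $\log(1/(4\delta))\gtrsim\log(1/\delta)$. So taking $\alpha$ to be a small constant times $\min\{1,\sqrt{\log(1/\delta)/(\eta n)}\}$ makes this probability exceed $\delta$. This proves the second claim.

We now apply (20) to three families.

1. *The term $m$.* Take $U=\Omega$ and $f_i=e_x-e_{x+1}$ over $\lfloor m/2\rfloor$ disjoint pairs. Here $\eta=1$.

2. *The term $\Lambda\log(1/\delta)$.* For $L\ge2$, take $U=W$ and the single function $f_0$. By (13) and (18), we can take $\eta=\kappa$. For $L=1$, take a two-point set $U$ and the difference of its unit masses, with $\eta=1$.

3. *The term $\Lambda\min\{\gamma,L\}$.* By the previous case, we may assume $\gamma,L\ge2$. All items are multiples of $\gamma$. Take $U=W$.

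   If $\gamma\le L/2$, use for $1\le i<\gamma$ the odd functions
   $$f_i(x)=\chi(x)\big(\mathbb 1\{x\equiv i\}-\mathbb 1\{x\equiv-i\}\big),$$
   with congruences modulo $2\gamma$. They satisfy $\|f_i\|_1\asymp L/\gamma$. Translation by $2s$ preserves residues, so $|f_i(y)-f_i(y-2s)|\le2\sqrt{\kappa_s}$, and this difference is nonzero at $O(L/\gamma)$ points. Hence $\mathcal E_s(f_i)\lesssim\kappa_sL/\gamma$.

   If $\gamma>L/2$, use $f_i=e_i-e_{-i}$ for $1\le i<L$. Then $\mathcal E_0(f_i)=0$, and $\mathcal E_s(f_i)\le4\le16\kappa_s$ for every item $s\ne0$.

   In both cases $r\asymp\min\{\gamma,L\}$, and (18) allows $\eta=\kappa$.

Since $\Lambda\asymp1/\kappa$, these families give the second term of (9).

**Step III: A Gaussian prior.** By Theorem 1 and family 1, it remains to prove, for $L\ge2$, that
$$R\gtrsim\min\{(\log m)^{-1/2},\sqrt{LG/n}\}.$$
Let $N=|W|\ge3$, and let $\Pi$ subtract the mean of a vector in $\mathbb R^W$. Put
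$$\sigma_x=\sqrt{\Sigma_{xx}},\qquad\sigma=\max_x\sigma_x,\qquad v^x=\Sigma e_x/\sigma_x.$$
Then $(v^x)^T\Sigma^{-1}v^x=1$, $\|v^x\|_\infty\le\sigma$, and $\sigma_x^2\ge1/J_{xx}\ge1/2$.

The matrix $H_W=\mathbf J_W-I$ is nonnegative with row sums at most one, so $H_W^j\mathbf 1$ is entrywise nonincreasing in $j$. For $0<z<1$, the alternating series $\sum_j(-z)^jH_W^j\mathbf 1$ thus has entries in $[0,1]$. Letting $z\uparrow1$ shows the same for $\Sigma\mathbf 1$. The mean of $v^x$ therefore lies in $[0,1/(N\sigma_x)]$, which gives

$$(\Pi v^x)_x\ge\sigma_x/3,\qquad\mathcal E_s(\Pi v^x)\le2\mathcal E_s(v^x)+3.\tag{21}$$

Draw $h\sim\mathcal N(0,\Sigma)$, and set
$$\alpha=\min\Big\{\sqrt{N/n},\ \frac{c_1}{\sigma\sqrt{\log m}}\Big\}.$$
Let $\mathbf p_h=(\mathbb 1_W+\alpha\Pi h)/N$ if $\alpha\|\Pi h\|_\infty\le1/2$. Otherwise, let $\mathbf p_h$ be uniform on $W$.

Choose the absolute constant $c_1$ small. Then $\alpha\|\Pi v^x\|_\infty\le1/4$ for all $x$. By a Gaussian union bound, the event $\mathcal G=\{\alpha\|\Pi h\|_\infty\le1/4\}$ also has probability at least $0.99$.

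Let $w'$ be the allocation under this prior, and put $\mathcal X=\{x\in W:\mathcal E_{w'}(v^x)\le8\}$. By (18),
$$\sum_x\sigma_x^2\,\mathcal E_{w'}(v^x)\le4\operatorname{tr}\Sigma.$$
So $\mathcal X$ carries at least half of the trace of $\Sigma$, and (14) gives

$$\sum_{x\in\mathcal X}\sigma_x\ge\frac{\operatorname{tr}\Sigma}{2\sigma}\gtrsim L\sqrt G.\tag{22}$$

**Step IV: Shifting the prior.** Fix $x\in\mathcal X$ and put $t=1/30$. Let $P$ be the joint law of $h$ and the data. Let $P'$ be the joint law when $h\sim\mathcal N(-tv^x,\Sigma)$ and the data are generated from $\mathbf p_{h+tv^x}$.

The two laws of $h$ are within total variation $t/2$. On $\mathcal G$, we have $\mathbf p_{h+tv^x}-\mathbf p_h=\alpha t\Pi v^x/N$. By (19) and (21),
$$\mathbb E_P\big[\mathbb 1_{\mathcal G}\,\mathrm{KL}(Q_{\mathbf p_h}\|Q_{\mathbf p_{h+tv^x}})\big]\le\frac{2n\alpha^2t^2}{N}\,\mathcal E_{w'}(\Pi v^x)\le38t^2.$$
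Pinsker's and Jensen's inequalities now give
$$TV(P,P')\le t/2+0.01+\sqrt{19}\,t<1/5.$$

For any estimator $\hat{\mathbf p}$, define $\hat h_x=(N\hat p_x-1)/\alpha$ and the event
$$\mathcal B_x=\{|\hat h_x-(\Pi h)_x|\ge t(\Pi v^x)_x/2\}.$$
Under $P'$, the pair consisting of $h+tv^x$ and the data has law $P$. By the triangle inequality,
$$P(\mathcal B_x)\ge P'(\mathcal B_x^c)\ge1-P(\mathcal B_x)-1/5.$$
So $P(\mathcal B_x)\ge2/5$.

On $\mathcal G\cap\mathcal B_x$, (21) gives $|\hat p_x-\mathbf p_h(x)|\ge\alpha t\sigma_x/(6N)$. Apply $(\star)$ to the $\sigma_x$-weighted fraction of the events $\mathcal B_x$, $x\in\mathcal X$, that occur. By (22) and (14), with probability at least $1/3-0.01>\delta$,
$$TV(\mathbf p_h,\hat{\mathbf p})\gtrsim\alpha\sqrt G\gtrsim\min\{\sqrt{LG/n},\ (\log m)^{-1/2}\}.$$
This bound on the probability holds on average over the prior, so it holds for some $\mathbf p_h$. $\square$

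**Remark 2.** Take $\alpha=1/2$ in family 2. The two distributions are at total variation distance $\asymp1$, while one query drawn from $w$ has $\mathrm{KL}\lesssim1/\Lambda$. The parameter of [3] therefore satisfies $\alpha_0\lesssim\Lambda^{-1/2}$. The resulting sample bound is at least of order $m\Lambda/\varepsilon^2$, and $m\Lambda\ge V$ always. For $k$ consecutive central items, Corollary 3 gives $m\Lambda\asymp m^3/k^2$ and $V\asymp m+m^2/k^2$.

### E. Proof of Corollary 2

(a) Given the item $s$ and the true distance $d$, the mean of $\tilde Z$ is $Z(s,d)$. So Step I of Section V-C is unchanged.

Each column of $\mathbf T_s^{-1}$ has $\ell_1$ norm at most $\tau$. Hence
$$\|\mathbb 1_W\tilde Z\|\le2\tau\|\varphi_s\|,\qquad\|\mathbb 1_O\tilde Z\|_1\le2\tau,\qquad\|\tilde Z\|_1\lesssim\tau\Lambda\le\tau V.$$
By (16) and Cauchy–Schwarz, $\mathbb EF\lesssim\tau\sqrt{nV}$ and
$$v\le\sum_t\mathbb E\|\tilde Z_t\|_1^2\lesssim n\tau^2V.$$
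Now (17), with $b\lesssim\tau V$, proves the claim when $V\log(2/\delta)\le n$. Otherwise the claim is trivial, since $\tau\ge1$.

(b) Noisy answers can be simulated from exact answers.

(c) Write $\mathbf T_s=\rho I+(1-\rho)\mathbf U_s$, where $\mathbf U_s$ is the averaging matrix. Then $\mathbf T_s^{-1}=\rho^{-1}(I-(1-\rho)\mathbf U_s)$, so $\tau\le2/\rho$.

Every answer now has probability at least $1/(2m)$, and differences between answer distributions are multiplied by $\rho$. Hence (19) holds with an additional factor $4\rho^2$ whenever $N\ge m/4$. This covers family 1 and Steps III–IV of Section V-D. Those arguments therefore apply with $4\rho^2n$ in place of $n$. $\square$

### F. Proof of Corollary 3

If $L=1$, then $V\asymp m$ and $\Lambda\asymp1$, which give (a), (c) and (d). So assume $L\ge2$ in those parts. We write $|\cdot|$ for normalized measure on the circle, and $\|z\|_{\mathbb T}$ for the distance from $z$ to $\mathbb Z$.

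(a) The items are distinct multiples of $\gamma$, so at least a third of them satisfy $|s|\ge\gamma k/4$. Thus
$$\min\{1,\gamma^2k^2/L^2\}\lesssim\kappa\le\min\{1,\Delta^2/L^2\}.$$
By Theorem 1, this gives the bounds on $\Lambda$.

The function $\psi$ has period $2\pi/\gamma$ and satisfies $\psi(\theta)\le\Delta^2\theta^2$. So $\psi\le\kappa$ on a set of measure $\gtrsim\gamma\sqrt\kappa/\Delta$. It follows that $G\gtrsim\gamma/(\Delta\sqrt\kappa)\ge\gamma L/\Delta^2$, which gives the lower bound on $V$.

For the upper bound, we follow the method of [11]. Put $B_\rho=\{\theta:\psi(\theta)\le\rho^2\}$. By Parseval's identity, $1-\psi$ has mean $1/k$, so $|B_{1/2}|\le4/(3k)<1$.

For independent items $s,s'$, we have $\psi(\theta)=\frac12\mathbb E|e^{i(s-s')\theta}-1|^2$. Hence $\sqrt\psi$ is subadditive, and the $j$-fold sumset of $B_\rho$ lies in $B_{j\rho}$.

The Raikov–Macbeath inequality [12] states that $|A+B|\ge\min\{1,|A|+|B|\}$ for nonempty compact subsets of the circle. Taking $j=\lfloor1/(2\rho)\rfloor$ gives $|B_\rho|\lesssim\rho/k$ for $\rho\le1/2$. Summing over dyadic $\rho\ge\sqrt\kappa$ yields
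$$G\lesssim1+\frac1{k\sqrt\kappa}.$$
Together with the lower bound on $\kappa$, this proves the upper bound on $V$.

(b) Here $\Delta=(k-1)\gamma$, so the bounds in (a) match. Moreover, $V\lesssim m+\Lambda\min\{\gamma,L\}$. For $\gamma\le L$ this follows from (a), and for $\gamma>L$ it follows from $\gamma L^2/\Delta^2\le L\le m$. The second term of (9) therefore matches (7).

(c) Since $k=3$, we have $\kappa\asymp\min\{1,\Delta^2/L^2\}$. Write $\mathcal S$ as a translate of $\gamma\{0,r,q\}$, with $0<r<q=\Delta/\gamma$ and $\gcd(r,q)=1$. Then
$$\psi(2\pi t/\gamma)\asymp\|qt\|_{\mathbb T}^2+\|rt\|_{\mathbb T}^2.$$
For $t=(j+z)/q$ with $j$ an integer and $|z|\le1/2$, this is $\asymp z^2+\|rj/q\|_{\mathbb T}^2$. Multiplication by $r$ permutes the residues modulo $q$. Integrating in $z$ therefore gives
$$G\asymp\frac1q\sum_{i\bmod q}\frac1{\sqrt\kappa+\|i/q\|_{\mathbb T}}\asymp\frac1{q\sqrt\kappa}+\log\big(2+\min\{q,\kappa^{-1/2}\}\big).$$
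Theorem 1 completes the proof.

(d) Here $\kappa\asymp\min\{1,b^4/L^2\}$ and
$$\psi(2\pi t)\asymp\|t\|_{\mathbb T}^2+\|bt\|_{\mathbb T}^2+\|b^2t\|_{\mathbb T}^2.$$
Write $t=(i+bi'+z)/b^2$, where $|z|\le1/2$ and $i,i'$ range over a complete residue system modulo $b$ contained in $[-b/2,b/2]$. Then $\psi(2\pi t)\asymp z^2+(i/b)^2+(i'/b)^2$. Integrating in $z$ gives
$$G\asymp\frac1{b^2}\sum_{i,i'}\frac1{\sqrt\kappa+(|i|+|i'|)/b}\lesssim1+\frac1{b^2\sqrt\kappa}.$$
So $V\lesssim m+L^2/b^4$, and (a) gives the reverse inequality. $\square$

## VI. CONCLUSION AND FUTURE WORK

For exact answers, $\delta\le1/5$ and $\varepsilon\le c_0/\sqrt{\log m}$, we determined the sample complexity of the model of [1] for every item set, under both fixed and adaptive queries. For uniformly queried arithmetic progressions, we determined the minimax error at every sample size.

Several questions remain. For general item sets at coarser accuracy, our error bounds can differ by a factor $O(\sqrt{\log m})$. Our guarantees concern the estimator (6), and we do not know whether the least squares estimator of [1] attains them. Under noise, the optimal dependence on $\delta$ and on a general channel is open. So are sharp rates for the grids and graphs proposed in [1].
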